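# Price of Locality and Weight Sharing in Bits: An Asymmetry–Sample Tradeoff between CNNs, LCNs, and FCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully connected networks (FCNs) and locally connected networks (LCNs) can represent convolutional networks (CNNs). The equivariance lower bounds that separate them from CNNs assume a perfectly symmetric initialization. We ask how much of this symmetry must be broken for the separation to disappear, and we measure asymmetry by the relative entropy $B$ between the initialization and its symmetrization. On the Dynamic Signal Distribution with $k$ patches of dimension $d$, saving more than a constant factor in samples costs $\Theta(kd^2)$ nats for an LCN and $\Theta(k^2d^2)$ nats for an FCN. In both cases this is $d$ times the number of weights. We determine the tradeoff exactly. For example, throughout the gap between the CNN and LCN sample sizes, an LCN needs $(1+o(1))\frac{kd^2}{8}\ln\frac{e}{4\delta}$ nats to reach risk $\delta\le 1/4$. For predictors with no norm constraint, we determine a different tradeoff up to logarithmic factors. Our main tool is a sharp rate–distortion bound for random orthogonal matrices.

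## 1 Introduction

Locality and weight sharing tell a network how its input coordinates are arranged. Lahoti et al. (2024) measured the value of this knowledge in samples. In their Dynamic Signal Distribution (DSD), an unknown signal appears in one of $k$ patches of dimension $d$, in noise of variance $\sigma^2$. They showed that CNNs learn from $\tilde O(\sigma^2(k+d))$ samples, while LCNs need $\Omega(\sigma^2kd)$ and FCNs need $\Omega(\sigma^2k^2d)$.

These lower bounds, like those of Li et al. (2021) and Wang & Wu (2023), require an initialization that is exactly invariant under a group of rotations. With no restriction on the algorithm there is no separation, because an FCN can simulate a CNN. Many procedures lie between these extremes, including structured initialization and pretraining. We therefore ask: *how many bits of broken symmetry replace a convolutional architecture?*

We keep the update rule equivariant and allow any initialization that does not depend on the signal. Its asymmetry $B$ is its relative entropy from its own group average. Let $P$ be the number of weights, which is $kd$ for an LCN and $k^2d$ for an FCN. Adding $B$ to the information term in Fano's inequality protects the known lower bounds only up to $B\approx P$. We show that they survive up to $B\approx Pd$, and no further.

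More precisely, let $B=\beta Pd$. For every sample size with $1+\sigma^2d\ll n\ll\sigma^2P$, the best alignment between the learned filters and the signal converges to

$$
\rho(\beta)=\begin{cases}\sqrt{2\beta}, & \beta\le 1/8,\\ 1-\tfrac12e^{1/2-4\beta}, & \beta\ge 1/8.\end{cases}\tag{1}
$$

The best LCN risk converges to $(1-\rho(\beta))^2$. The change of formula at $\beta=1/8$ is the Gross–Witten–Wadia transition of random matrix theory.

The limit does not depend on $n$. An FCN therefore pays the same price, to leading order, whether it aims for the sample size of an LCN or for nearly that of a CNN. In samples, the two biases are each worth a factor of $k$. In bits, locality costs $k$ times as much as weight sharing.

The networks above have filters of norm at most one, so they need constant alignment to have small risk. An unrestricted predictor can amplify a weak alignment, and this changes the answer. Up to logarithmic factors, its sample complexity stays at $\sigma^4P$ until $B\approx\sigma^2Pd$. It then follows the curve $\sigma^4d+\sigma^4P/(1+B/d^2)$.

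The two lower bounds use different arguments. For the first, we run the learner on $d$ orthogonal signals with the same initialization and assemble its outputs into an estimate of a whole rotation matrix. The exact constant comes from an extremal inequality for Haar measure. For the second, we use a transportation inequality to show that only a small fraction of the information in the initialization is relevant to any one task.

## 2 Other Related Works

Lower bounds from rotation invariance go back to Ng (2004), and Abbe & Boix-Adserà (2022) developed them for gradient descent with general symmetries. Mori & Weber (2026) and Waber et al. (2026) recently quantified the benefit of weight sharing for online SGD in teacher–student models. To our knowledge, none of these works gives a tradeoff between sample size and the amount of asymmetry.

Experiments by d'Ascoli et al. (2019) show that FCNs benefit from being started at convolutional weights. Boopathy et al. (2023) measure inductive bias in bits through volumes of hypothesis spaces. Our measure is instead the relative entropy of frameness from quantum information (Gour et al., 2009).

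Harremoës (2009) treats rate–distortion on compact groups with reconstructions inside the group. Our reconstructions need not be orthogonal, which is why we need Lemma B.1. Its proof uses a differential equation of the kind introduced by James (1955), and its positivity statement is related to the integral formulas of Kaneko (1993). Deriving data processing bounds from transportation inequalities follows Raginsky (2016). Bounding predictive divergence by cumulative divergence is also standard (Haussler & Opper, 1997).

## 3 Notation

Information is measured in nats. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with $\|\cdot\|_F$ the corresponding norm. The Euclidean and spectral norms are $\|\cdot\|$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$. The matrix $E_i\in\mathbb R^{kd\times d}$ embeds $\mathbb R^d$ as patch $i$, and $x^{(i)}=E_i^Tx$. We identify $\mathcal O(p)^q$ with the block diagonal matrices having $q$ orthogonal blocks of size $p$. The letters $c,C$ denote absolute constants. Throughout, $k\ge2$ and $d\ge4$.

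## 4 Our Setting

### 4.1 Dynamic Signal Distribution (DSD)

Fix an unknown unit vector $w\in\mathbb R^d$ and let $\mu_i=E_iw$. To sample from $\mathrm{DSD}_w$, draw a position $i\in[k]$ and a label $y\in\{\pm1\}$ uniformly, and then draw $x\sim\mathcal N(y\mu_i,\sigma^2I)$. The position is not observed. We often use the signed input $z=yx$, which is independent of $y$.

### 4.2 Neural Network Architectures

We use the networks of Lahoti et al. (2024):

$$
f(x)=\sum_{l=1}^k\phi_b(v_l^Tx),\qquad \phi_b(t)=\operatorname{sign}(t)(|t|-b)_+,\qquad \|v_l\|\le1,\quad b\ge0.
$$

The filter $v_l$ lies in a receptive field $\mathcal R_l\subseteq\mathbb R^{kd}$ of dimension $p$. Each architecture has a symmetry group $G$.

| | $\mathcal R_l$ | $p$ | $P=kp$ | $G$ |
|---|---|---|---|---|
| FCN | $\mathbb R^{kd}$ | $kd$ | $k^2d$ | $\mathcal O(kd)$ |
| LCN | patch $l$ | $d$ | $kd$ | generated by $\mathcal O(d)^k$ and patch permutations |

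A CNN is an LCN with $v_l=E_lu$ for a single $u$. We set $q=kd/p$. In both rows, $\mathcal O(p)^q\subseteq G$ and $qp^2=Pd$. Our theorems apply to both rows unless stated otherwise.

## 5 Mathematical Background

### 5.1 Technical Definitions

**Definition 1 (Risk and Alignment).** The risk of a predictor is $R(f)=\mathbb E(f(x)-y)^2$. The alignment of a network is

$$
\mathrm{Al}(f)=\frac1k\sum_{i=1}^k\max\{0,v_1^T\mu_i,\dots,v_k^T\mu_i\}.
$$

For a learner, we write $\mathsf R=\sup_w\mathbb E R(f)$ and $\mathsf A=\inf_w\mathbb E\,\mathrm{Al}(f)$. The expectations are over the training set and the learner's randomness.

### 5.2 Equivariant Algorithms with Asymmetric Initialization

**Definition 2 (Learner).** A learner has a *seed* $\xi\sim W$, which lies in a standard Borel space on which $G$ acts measurably. The seed is independent of the data, and $W$ does not depend on $w$. A possibly randomized rule maps the seed and a set $S$ of $n$ samples to a predictor $f$.

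The rule must be equivariant: for $g\in G$, its output on $(gS,g\xi)$ is distributed as $f\circ g^{-1}$. For network outputs, we require that the filters are multiplied by $g$, up to order, and that the bias is unchanged.

**Definition 3 (Asymmetry).** Let $\bar W=\int_G gW\,dg$. The asymmetry of the learner is $B=\mathrm{KL}(W\,\|\,\bar W)$.

For gradient descent, the seed is the initial weight vector. The usual notion of an equivariant algorithm is the case $B=0$. We allow the seed to be larger than the network that is returned.

**Lemma 5.1.** *For every $G$-invariant law $Q$, we have $B\le\mathrm{KL}(W\|Q)$. Let $U$ be Haar distributed on a closed subgroup $H\subseteq G$, independently of $\xi$, and let $M=U\xi$. Then $I(U;M)\le B$. Moreover, the learner run with seed $M$ on the rotated task $U\circ\mathrm{DSD}_w$ has the same expected risk and alignment as with seed $\xi$ on $\mathrm{DSD}_w$.*

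*Proof.* If $Q$ is $H$-invariant, then

$$\mathrm{KL}(W\|Q)=\mathbb E\,\mathrm{KL}(UW\|Q)=I(U;M)+\mathrm{KL}(\mathrm{law}(M)\|Q).$$

Taking $Q=\bar W$ gives $I(U;M)\le B$, with equality when $H=G$. Taking $H=G$ and a general $Q$ then gives the first claim. The last claim is equivariance, applied conditionally on $U$. ∎

### 5.3 Rate–Distortion Framework

For $O$ Haar distributed on $\mathcal O(p)$, define

$$
F_p(t)=p^{-2}\ln\mathbb E e^{tp\operatorname{tr}O},\qquad J_p(\alpha)=\sup_{t\in\mathbb R}\{t\alpha-F_p(t)\}.
$$

Both functions are even and convex. Appendix A recalls that $F_p$ converges to a function $F$ whose Legendre transform is

$$
J(\alpha)=\begin{cases}\alpha^2/2,&0\le\alpha\le1/2,\\ \frac18-\frac14\ln(2-2\alpha),&1/2\le\alpha<1.\end{cases}
$$

The function $\rho$ in (1) is the inverse of $J$.

**Theorem 5.1 (Rate–Distortion Bound for Rotations).** *Let $U$ be Haar distributed on $\mathcal O(p)^q$. Let $\hat U$ be a jointly distributed matrix with the same block structure and with columns of norm at most one. If $\mathbb E\langle\hat U,U\rangle=\alpha qp$, then*

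$$
I(U;\hat U)\ge qp^2J_p(\alpha)\ge qp^2\alpha^2/2 .
$$

The proof is in Appendix B.

## 6 Tradeoff Results for FCNs and LCNs

We begin with a lower bound that holds at all sizes and noise levels.

**Theorem 6.1.** *Every learner that returns a network satisfies*

$$
\frac{\mathsf A^2}{2}\le J_p(\mathsf A)\le\frac{B}{Pd}+\frac{n}{2\sigma^2P}+\frac1d .
$$

*For LCNs, $\mathsf R\ge(1-\mathsf A)^2$. For FCNs with bias $b\ge b_0>0$, $\ \mathsf R\ge1-2\mathsf A/b_0-ke^{-b_0^2/(8\sigma^2)}$.*

*Proof sketch.* Rotate the task by a random $U$, and run the learner on each of the signals $\mathbf e_1,\dots,\mathbf e_d$. Each run estimates $k$ columns of $U$. The $d$ runs use $dn$ samples but only one seed, and we apply Theorem 5.1 to the combined estimate. The full proof is in Appendix C.1.

The FCN bound of Lahoti et al. (2024) also assumes a minimum bias, with $b_0=10^{-2}$. Two examples illustrate the theorem.

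- **Uniform initialization.** A centered uniform weight has divergence $\frac12\ln(\pi e/6)<0.18$ from the Gaussian of equal variance. With i.i.d. uniform weights, Lemma 5.1 gives $B\le0.18P$, so $\mathsf A^2\le n/(\sigma^2P)+3/d$.
- **Pretraining.** Let the seed consist of an invariant initialization and $n_0$ labelled DSD images, from any number of signals chosen without knowledge of $w$. Comparing these images with pure noise gives $B\le n_0/(2\sigma^2)$. Hence $\mathsf A^2\le(n+n_0/d)/(\sigma^2P)+2/d$. To learn convolution from other tasks, an FCN needs $\Omega(\sigma^2k^2d^2)$ images.

The bound is asymptotically exact throughout the gap between the architectures. The noise condition below includes the range used in the upper bounds of Lahoti et al. (2024).

**Theorem 6.2.** *Fix $\beta>0$. Let $k,d\to\infty$ with*

$$\sigma^2k\ln k\le1,\qquad \frac{n}{1+\sigma^2d}\to\infty,\qquad \frac{n}{\sigma^2P}\to0 .$$

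*Among learners that return a network and have asymmetry at most $\beta Pd$:*

1. *The optimal alignment converges to $\rho(\beta)$.*
2. *For LCNs, the optimal risk converges to $(1-\rho(\beta))^2$.*
3. *For either architecture with a fixed bias $b>0$, the optimal risk is at most $(1-\phi_b(\rho(\beta)))^2+o(1)$.*

*Given its seed, the learner in the upper bound runs in polynomial time.*

*Proof sketch.* The seed is a random orthogonal matrix conditioned on having a large trace, which serves as a noisy copy of the pixel coordinates. We train a CNN in these coordinates, in two passes as in Lahoti et al. (2024). The coordinate errors average out over positions, so the CNN recovers $w$. The only remaining loss comes from mapping this estimate back through the noisy coordinates. The full proof is in Appendix C.2.

Solving $(1-\rho(\beta))^2=\delta$ gives the price of LCN risk $\delta$, to leading order:

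$$
B=\frac{kd^2}{8}\ln\frac e{4\delta}\quad(0<\delta\le\tfrac14),\qquad B=\frac{kd^2}{2}(1-\sqrt\delta)^2\quad(\tfrac14\le\delta<1).
$$

For FCNs with $b\ge10^{-2}$, the two theorems show that the price of any fixed risk $\delta\in(10^{-4},1)$ is $\Theta(k^2d^2)$.

## 7 Tradeoff Results for Unrestricted Predictors

We now let the learner return any measurable function. The architecture enters only through the group $G$.

**Theorem 7.1.** *Every learner with $n\geq1$ satisfies*

$$
1-\mathsf R\le\min\left\{\frac{8n}{\sigma^4d},\ \ \frac4{\sigma^4p}+\frac{8n}{\sigma^4P}+\frac{128B}{\sigma^2Pd}\min\Big(1,\frac n{\sigma^2d}\Big)\right\}.
$$

*Proof sketch.* Conditioning on the seed moves the law of the hidden rotation by $O(B/p)$ in squared transportation distance, on average. After averaging over the signal, nearby rotations generate nearly the same data. A fresh input therefore still looks like noise to the learner. The full proof is in Appendix D.1.

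**Theorem 7.2.** *Suppose $\sigma^4d\ge16$ and $\sigma^2\ln k\le c$. Let $n^\star(B)$ be the least $n$ for which some learner of asymmetry at most $B$ has $\mathsf R\le1/4$. Up to a factor $O(\ln^2k)$,*

$$
n^\star(B)\approx\begin{cases}\sigma^4P,& B\le c\,\sigma^2Pd,\\[2pt] \sigma^4d+\dfrac{\sigma^4P}{1+B/d^2},& B\ge C\sigma^2Pd\ln k.\end{cases}
$$

*Proof sketch.* The lower bounds follow from Theorem 7.1. For the upper bound, the seed describes the same $r\approx B/P$ directions in every patch, each to constant accuracy. This gives a convolutional problem in dimension $r$ that retains a fraction $r/d$ of the signal energy. The full proof is in Appendix D.2.

For example, take $\sigma^2=1/k$ and $d\ge16k^2$, and ignore logarithms. Under the FCN group, the sample complexity stays at $d$ until $B\approx kd^2$. There it drops by a factor of $k$, to the value for a symmetric LCN. It then decreases as $d^3/B$ until $B\approx k^2d^2$.

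## 8 Conclusion And Future Work

On DSD, the separation between CNNs, LCNs, and FCNs withstands order $d$ nats of asymmetry per weight, and equation (1) describes exactly how it closes.

Our results have several limits. For FCNs we determine the exact constant for alignment, but only the order of the price for risk. The upper bounds use purpose-built equivariant rules rather than plain gradient descent, and those of Section 7 use exhaustive search. Finally, deterministic initializations typically have infinite asymmetry, and coordinatewise optimizers such as Adam break symmetry in the update rule. Pricing either would require a different measure.

## A Restated Results on Haar Measure

Let $O$ be Haar distributed on $\mathcal O(p)$.

**Moments.** Odd moments of $\operatorname{tr}O$ vanish. The moment of order $2j$ is the dimension of the space of invariant tensors of order $2j$. By Weyl's first fundamental theorem, this space is spanned by the $(2j-1)!!$ pairings. Hence

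$$\mathbb E e^{a\operatorname{tr}O}\le e^{a^2/2}.\tag{2}$$

**Transportation.** In the Frobenius metric, $\mathcal{SO}(p)^q$ has Ricci curvature $(p-2)/4$ (Meckes, 2019). By Otto & Villani (2000), for $p\ge4$, any $U\sim\nu$ on this group can be coupled with a Haar element $U'$ so that

$$\mathbb E\|U-U'\|_F^2\le\frac8{p-2}\mathrm{KL}(\nu\|\mathrm{Haar})\le\frac{16}p\mathrm{KL}(\nu\|\mathrm{Haar}).\tag{3}$$

**Free energy.** Write $\Sigma(\nu)=\iint\ln|x-x'|\,d\nu\,d\nu$. We use two known facts.

1. For continuous $Q$ and a Jacobi weight $\omega$ on $[-1,1]$ (Bloom & Levenberg, 2010),
$$m^{-2}\ln\int\prod_{i<j}|x_i-x_j|^2\prod_{i=1}^me^{mQ(x_i)}\omega(x_i)\,dx\to\sup_\nu\Big\{\int Q\,d\nu+\Sigma(\nu)\Big\}.$$
2. Over probability measures $\mu$ on the unit circle, $\sup_\mu\{s\int\operatorname{Re}z\,d\mu+\Sigma(\mu)\}$ equals $s^2/4$ for $0\le s\le1$, and $s-\frac12\ln s-\frac34$ for $s\ge1$. This is due to Gross & Witten (1980) and Wadia (1980); see Johansson (1998) and Hiai & Petz (2000) for proofs. Call this value $\Phi(s)$.

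We transfer these facts to $\mathcal O(p)$. On each component, Weyl's formula shows that the cosines of the $m=p/2+O(1)$ nontrivial eigenangles have the density in fact 1, with $Q=0$ and $\omega=(1-x)^{\pm1/2}(1+x)^{\pm1/2}$. Also, $tp\operatorname{tr}O=4tm\sum_ix_i+O(p)$.

If $\mu$ is the conjugation-symmetric lift of $\nu$ to the circle, then $\Sigma(\nu)=2\Sigma(\mu)-\ln2$. Symmetric measures suffice in fact 2 because $\Sigma$ is concave. Therefore

$$
F_p(t)\to F(t)=\tfrac12\Phi(2|t|)=\begin{cases}t^2/2,&|t|\le1/2,\\|t|-\frac14\ln(2|t|)-\frac38,&|t|\ge1/2.\end{cases}
$$

This function is differentiable, and its Legendre transform is $J$. The Gärtner–Ellis theorem gives

$$p^{-2}\ln\mathbb P(\operatorname{tr}O\ge\alpha p)\to-J(\alpha),\qquad0<\alpha<1.\tag{4}$$

## B Proof of Theorem 5.1

The key step is that, at a given Frobenius norm, multiples of the identity maximize every even moment.

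**Lemma B.1.** *Let $X\in\mathbb R^{p\times p}$ and $a=\|X\|_F/\sqrt p$. Then $\mathbb E\langle X,O\rangle^{2j}\le a^{2j}\,\mathbb E(\operatorname{tr}O)^{2j}$ for all $j$. Consequently,*

$$\mathbb E e^{\langle X,O\rangle}\le\mathbb E e^{a\operatorname{tr}O}\le e^{\|X\|_F^2/(2p)}.$$

*Proof.* Let $x_1,\dots,x_p$ be the eigenvalues of $XX^T$. Let $e_r$ be their elementary symmetric polynomials, with $e_0=1$ and $e_r=0$ for $r>p$.

The polynomial $\Psi_j(X)=\mathbb E\langle X,O\rangle^{2j}$ is invariant under left and right multiplication by orthogonal matrices. It is therefore a linear combination of the products $e_\lambda=\prod_ie_{\lambda_i}$, where $\lambda$ ranges over partitions of $j$ with parts at most $p$. We show that all coefficients are nonnegative. The moment bound then follows from Maclaurin's inequality $e_r(x)\le e_r(a^2,\dots,a^2)$.

Let $\nabla_i$ be the gradient with respect to row $i$, and define

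$$\mathcal D=\sum_{i,l}(XX^T)_{il}\,\nabla_i\cdot\nabla_l .$$

Since $OO^T=I$,

$$\mathcal D\Psi_j=2j(2j-1)\,e_1\Psi_{j-1}.\tag{5}$$

The operator $\mathcal D$ preserves invariant polynomials. We may therefore compute its action at diagonal $X$, where it equals $\sum_ix_i\nabla_i^2$.

The polynomial $e_r$ is the sum of the Gram determinants of all sets of $r$ rows. A determinant involving row $i$ equals the Gram determinant of the other $r-1$ rows times the squared distance of row $i$ from their span. That squared distance has Laplacian $2(p-r+1)$ in row $i$. Hence

$$\mathcal De_r=2r(p-r+1)e_r.\tag{6}$$

The cross term in the product rule for $\mathcal D(e_re_s)$, with $r\le s$, is

$$
2\sum_ix_i\nabla_ie_r\cdot\nabla_ie_s=8\sum_ix_i^2\frac{\partial e_r}{\partial x_i}\frac{\partial e_s}{\partial x_i}=8\Big(re_re_s-\sum_{l=1}^r(s-r+2l)\,e_{r-l}e_{s+l}\Big).\tag{7}
$$

To verify the last equality, put $\mathcal E(u)=\prod_i(1+ux_i)$. Partial fractions give

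$$
\mathcal E(u)\mathcal E(v)\sum_i\frac{uvx_i^2}{(1+ux_i)(1+vx_i)}=\frac{uv}{v-u}\big(\mathcal E'(u)\mathcal E(v)-\mathcal E(u)\mathcal E'(v)\big).
$$

Now expand $uv/(v-u)=u\sum_{l\ge0}(u/v)^l$ and compare coefficients of $u^rv^s$.

By (6) and (7), in degree $j\ge1$ the matrix of $\mathcal D$ in the basis $(e_\lambda)$ has the form $D_0-N$. Here $D_0$ is diagonal with positive entries, and $N$ has nonnegative entries. The matrix $N$ is strictly triangular, since replacing $(r,s)$ by $(r-l,s+l)$ increases the sum of squared parts.

Thus $\mathcal D^{-1}=\sum_{l\ge0}(D_0^{-1}N)^lD_0^{-1}$ is a finite sum of nonnegative matrices. Starting from $\Psi_0=1$, equation (5) shows inductively that each $\Psi_j$ has nonnegative coefficients.

The exponential bounds follow because odd moments vanish, together with (2). ∎

*Proof of Theorem 5.1.* Each block of $\hat U$ has Frobenius norm at most $\sqrt p$, and $\mathbb E e^{a\operatorname{tr}O}$ increases with $|a|$. Let $U'$ be a Haar element independent of $\hat U$. The Donsker–Varadhan inequality and Lemma B.1 give, for every $t$,

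$$
tp\,\mathbb E\langle\hat U,U\rangle\le I(U;\hat U)+\ln\mathbb E e^{tp\langle\hat U,U'\rangle}\le I(U;\hat U)+qp^2F_p(t).
$$

The left side is $qp^2t\alpha$, and we optimize over $t$. Finally, (2) gives $F_p(t)\le t^2/2$, so $J_p(\alpha)\ge\alpha^2/2$. ∎

## C Tradeoff Results for FCNs and LCNs

### C.1 Lower Bound

*Proof of Theorem 6.1.* Let $U$ be Haar distributed on $\mathcal O(p)^q$ and let $M=U\xi$. For each $a\in[d]$, draw a fresh set $S_a$ of $n$ samples from $U\circ\mathrm{DSD}_{\mathbf e_a}$, and run the learner on $(S_a,M)$. The means in run $a$ are the columns $UE_i\mathbf e_a$ of $U$.

To define column $(i,a)$ of $\hat U$, consider the zero vector and the $p/d$ filters from run $a$ whose receptive field contains patch $i$. Choose the one with the largest inner product with $UE_i\mathbf e_a$. All other filters are orthogonal to this column. The matrix $\hat U$ meets the conditions of Theorem 5.1, and Lemma 5.1 gives

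$$\mathbb E\langle\hat U,U\rangle\ge kd\,\mathsf A=qp\,\mathsf A .$$

Given $U$, the seed $M$ and the $dn$ samples are independent. The information they carry about $U$ is therefore at most the sum of their individual contributions. The seed contributes at most $B$. Each sample contributes at most $1/(2\sigma^2)$, by convexity and comparison with $\mathcal N(0,\sigma^2I)\otimes\mathrm{Unif}\{\pm1\}$.

The choices used to form $\hat U$ have entropy at most $kd\ln(1+p/d)\le P$. Hence

$$I(U;\hat U)\le B+\frac{dn}{2\sigma^2}+P.$$

The first claim follows from Theorem 5.1, since $qp^2=Pd$ and $J_p$ is nondecreasing on $[0,\infty)$.

For the risk bounds, note that $f$ is odd, so $R(f)=\mathbb E(1-f(z))^2$. The following two arguments adapt those of Lahoti et al. (2024).

*LCNs.* For centered Gaussian $\eta$, the map $t\mapsto\mathbb E\phi_b(t+\eta)$ is odd, nondecreasing and 1-Lipschitz. At position $i$, every node other than $i$ thus has mean zero, and node $i$ has mean at most $(v_i^T\mu_i)_+$. Hence $\mathbb Ef(z)\le\mathrm{Al}(f)\le1$. Jensen's inequality gives $\mathsf R\ge(1-\mathsf A)^2$.

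*FCNs.* At most a fraction $2\,\mathrm{Al}(f)/b_0$ of positions have $\max_lv_l^T\mu_i>b_0/2$. At any other position, all preactivations are at most $b_0$, except with probability $ke^{-b_0^2/(8\sigma^2)}$. On that event $f(z)\le0$, so the loss is at least one. ∎

### C.2 Upper Bound

*Proof of Theorem 6.2.* By Theorem 6.1, every limit point $\alpha$ of achievable alignments satisfies $t\alpha-F(t)\le\beta$ for all $t$. Thus $\alpha\le\rho(\beta)$, and the lower bound on LCN risk follows as well.

For achievability, fix $0<\alpha<\rho(\beta)$ and $b>0$.

**1. Algorithm Definition.** The seed is $V\in\mathcal O(p)^q$. Its blocks are independent Haar matrices, each conditioned on having trace at least $\alpha p$. Let $m=\lfloor n/2\rfloor$ and $\tilde z_j=V^Tz_j$. Compute

$$
u_1=\frac1m\sum_{j=1}^m\sum_{l=1}^k\tilde z_j^{(l)},\qquad \hat l_j=\arg\max_l\,u_1^T\tilde z_j^{(l)},\qquad u_2=\frac1m\sum_{j=m+1}^{2m}\tilde z_j^{(\hat l_j)},
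$$

breaking ties uniformly at random. Set $\hat w=u_2/\|u_2\|$, or $\hat w=0$ if $u_2=0$. Return the filters $v_l=VE_l\hat w$ and the bias $b$.

**2. Equivariance and Asymmetry.** Let $\Pi_g$ be the patch permutation induced by $g$ for LCNs, and let $\Pi_g=I$ for FCNs. The group acts on seeds by $V\mapsto gV\Pi_g^T$.

Transforming both the seed and the data replaces $\tilde z_j$ by $\Pi_g\tilde z_j$. This preserves the law of $\hat w$ and multiplies the filters by $g$, up to order. Haar measure on $\mathcal O(p)^q$ is invariant under the action. By Lemma 5.1 and (4), for large $k,d$,

$$B\le-q\ln\mathbb P(\operatorname{tr}O\ge\alpha p)=(J(\alpha)+o(1))Pd\le\beta Pd .$$

**3. Algorithm Analysis.** All estimates below are uniform in $w$ and in the position $i$.

**3a. Seed Errors.** Let $\tau$ be the trace of one block divided by $p$. Since $J$ is strictly increasing, (4) implies $\tau\to\alpha$ in probability. The law of each block is invariant under conjugation, so $\mathbb EV=\bar\alpha I$ with $\bar\alpha=\mathbb E\tau\to\alpha$. Put $\Delta=V-\bar\alpha I$.

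For orthonormal $u,u'$ supported in one block,

$$
\epsilon:=\mathbb E(u^T\Delta u)^2\le\operatorname{Var}\tau+\frac2p\to0,\qquad\mathbb E(u^T\Delta u')^2\le\frac1{p-1}.\tag{8}
$$

For the first bound, conjugation invariance lets us take $u$ uniform on the sphere. A quadratic form with symmetric matrix $S$ then has variance at most $2\|S\|_F^2/(p(p+2))$. For the second, sum over an orthonormal basis of $u^\perp$ and use $\|V^Tu\|=1$.

At position $i$, the noiseless part of $\tilde z^{(l)}$ is

$$a_{il}=E_l^TV^T\mu_i=\bar\alpha\,\mathbf 1[l=i]\,w+r_{il},\qquad r_{il}=E_l^T\Delta^T\mu_i .$$

We have $\sum_l\|a_{il}\|^2=1$. By (8),

$$\mathbb E\sum_l(w^Tr_{il})^2\le\epsilon+1/d\to0.\tag{9}$$

Let $\nu_i$ be the empirical frequencies of the positions in either batch. They are independent of $V$, and $\mathbb E\sum_i\nu_i^2\le1/k+1/m\to0$. We claim that

$$\sum_i\nu_ir_{ii}\to0\quad\text{and}\quad\sum_{i,l}\nu_ir_{il}\to0\qquad\text{in }L^2.\tag{10}$$

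For LCNs, $r_{il}=0$ when $l\ne i$. The $r_{ii}$ are independent and centered, with $\mathbb E\|r_{ii}\|^2\le1$. Both limits follow.

For FCNs, (8) gives $\mathbb E\|r_{ii}\|^2\le\epsilon+1/k$, which proves the first limit. Coordinate $a$ of the second sum is $u^T\Delta u_a'$, where $u=\sum_i\nu_i\mu_i$ and $u'_a=\sum_lE_l\mathbf e_a$. Here $u^Tu'_a=w_a$ and $\|u'_a\|^2=k$. Split $u'_a$ into components parallel and orthogonal to $u$, apply (8), and sum over $a$. The second moment is at most

$$2\epsilon+\frac{2kd}{kd-1}\,\mathbb E\sum_i\nu_i^2\to0 .$$

**3b. First Pass.** Since $V$ is orthogonal, the noise in $\tilde z_j$ is isotropic Gaussian and independent of $V$. By (10),

$$u_1=\bar\alpha w+o_{\mathbb P}(1)+\sigma\sqrt{k/m}\,\zeta,$$

where $\zeta\sim\mathcal N(0,I_d)$ is independent of $V$ and the positions. For a fresh sample at position $i$, with patch noises $\sigma\eta_l$, we get

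$$
u_1^T\tilde z^{(l)}=\bar\alpha^2\mathbf 1[l=i]+\bar\alpha\,w^Tr_{il}+\sigma\sqrt{k/m}\,\zeta^Ta_{il}+\sigma u_1^T\eta_l+o_{\mathbb P}(1),
$$

with the last term uniform in $l$. The other three errors also vanish uniformly in $l$:

- The first is controlled by (9).
- The expected sum over $l$ of the squares of the second is $\sigma^2k/m\to0$.
- The maximum of the third is $O_{\mathbb P}(\sigma\|u_1\|\sqrt{\ln k})$. By the noise condition, this is $O_{\mathbb P}(k^{-1/2}+\sigma\sqrt{d/m})\to0$.

Hence the expected fraction of incorrect choices $\hat l_j$ in the second batch tends to zero.

**3c. Second Pass.** By Step 3b, (10) and $\|a_{il}\|\le1$, the noiseless part of $u_2$ is $\alpha w+o_{\mathbb P}(1)$.

For each of the $k^m$ fixed choices of patches, the averaged noise is $\mathcal N(0,\sigma^2I_d/m)$. By Gaussian concentration, the largest of their norms has expectation at most

$$\sigma\sqrt{d/m}+\sigma\sqrt{2\ln k}\to0 .$$

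Therefore $\|\hat w-w\|\to0$ in probability.

**3d. Alignment and Risk.** Let $c_{il}=v_l^T\mu_i=\hat w^Ta_{il}$. By (9) and Step 3c,

$$\sum_l(c_{il}-\alpha\mathbf 1[l=i])^2\to0$$

in probability, and this sum is at most $4$. Thus $\mathsf A\ge\alpha-o(1)$.

On a test input at position $i$, the preactivations of $z$ are $c_{il}+\sigma\eta_l$, with standard normal scalars $\eta_l$. Since $|\phi_b(t)|\le t^2/(4b)$, the nodes $l\ne i$ contribute at most

$$\frac1{2b}\sum_{l\ne i}(c_{il}^2+\sigma^2\eta_l^2)$$

in absolute value. This tends to zero in $L^2$ because $\sigma^2k\to0$. Hence $f(z)\to\phi_b(\alpha)$ in $L^2$, and $\mathsf R\to(1-\phi_b(\alpha))^2$.

Letting $\alpha\uparrow\rho(\beta)$ proves parts 1 and 3. Letting $b\downarrow0$ as well proves part 2. ∎

## D Tradeoff Results for Unrestricted Predictors

### D.1 Lower Bound

We write $\gamma$ for the standard Gaussian law in any dimension. The next lemma bounds how much the data can reveal about a change of coordinates when the signal is unknown.

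**Lemma D.1.** *For a matrix $T$ with $d$ orthonormal columns, let $\pi_T$ be the law of $Y=\sqrt s\,Tw+\eta$. Here $w$ is uniform on the unit sphere and $\eta\sim\gamma$ is independent of $w$. Then*

$$
\mathrm{KL}(\pi_T\|\gamma)\le\frac{s^2}{2d},\qquad\mathrm{KL}(\pi_T\|\pi_{T'})\le\frac s{2d}\min\Big(1,\frac sd\Big)\|T-T'\|_F^2 .
$$

*Proof.* The log density of $\pi_T$ with respect to $\gamma$ is $\psi(\|T^TY\|^2)-s/2$, where

$$e^{\psi(x)}=\mathbb E e^{\sqrt{sx}\,w_1}=\sum_{j\ge0}\frac{(sx/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}.$$

We have $\psi(0)=0$, and termwise differentiation gives $0\le\psi'\le s/(2d)$. The first bound follows from $\mathbb E\|T^TY\|^2=d+s$.

Under $\pi_T$ and given $w$, the variables $\|T^TY\|^2$ and $\|T'^TY\|^2$ are noncentral $\chi^2_d$. Their noncentralities are $s$ and $s\|T'^TTw\|^2\le s$. These laws are stochastically ordered, so a monotone coupling gives

$$
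\mathrm{KL}(\pi_T\|\pi_{T'})=\mathbb E\big[\psi(\|T^TY\|^2)-\psi(\|T'^TY\|^2)\big]\le\frac{s^2}{2d}\,\mathbb E\big[1-\|T'^TTw\|^2\big].
$$

Moreover, $1-\|T'^TTw\|^2\le2-2w^TT'^TTw=\|(T-T')w\|^2$, whose mean is $\|T-T'\|_F^2/d$. This gives one term of the minimum. Convexity gives the other, since the divergence is at most $\frac s2\mathbb E\|(T-T')w\|^2$. ∎

*Proof of Theorem 7.1.* Draw $U$ from Haar measure on $\mathcal{SO}(p)^q$, draw $w$ uniformly, and set $M=U\xi$. By Lemma 5.1, $\mathsf R$ is at least the Bayes risk on the rotated task. Let $Y_j=z_j/\sigma$. The training labels are independent of $(M,Y_1,Y_2,\dots)$ and can be ignored.

**1. From Risk to Divergence.** Define

$$\kappa_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{j+1}\mid M,Y_1,\dots,Y_j)\,\|\,\gamma\big).$$

Let $h$ be the conditional density of $Y_{n+1}$ in this expression, and let $\check h(x)=h(-x)$. The rescaled test input has density $h$ or $\check h$ according to its label. One minus the Bayes risk is the second moment of the posterior mean of the label. Therefore

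$$
1-\mathsf R\le\mathbb E\,\frac12\int\frac{(h-\check h)^2}{h+\check h}\le\mathbb E\int\big(\sqrt h-\sqrt{\check h}\big)^2\le4\,\mathbb E\int\big(\sqrt h-\sqrt\gamma\big)^2\le4\kappa_n .
$$

The third inequality uses the symmetry of $\gamma$.

By exchangeability and convexity, $\kappa_j$ is nondecreasing. Set $m=2n$ and $Y=(Y_1,\dots,Y_m)$. The chain rule gives

$$1-\mathsf R\le\frac{4K}n,\qquad K:=\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid M)\,\|\,\gamma).\tag{11}$$

Revealing the positions $\mathbf i=(i_1,\dots,i_m)$ can only increase $K$. Given $U$ and $\mathbf i$, the law of $Y$ is $\pi_{T_U}$ with $s=m/\sigma^2$, where $T_U$ stacks the matrices $UE_{i_j}/\sqrt m$.

Revealing $U$ as well gives $K\le m^2/(2\sigma^4d)$ by Lemma D.1. With (11), this proves the first bound of the theorem. For the second, we use

$$K\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid\mathbf i)\,\|\,\gamma)+I(M;Y\mid\mathbf i).\tag{12}$$

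**2. Contribution of the Samples.** Fix $\mathbf i$, and let $m_i$ count the samples at position $i$. Let $(U',w')$ be an independent copy of $(U,w)$. The inequality $\mathrm{KL}\le\ln(1+\chi^2)$ gives

$$
\mathrm{KL}(\mathrm{law}(Y\mid\mathbf i)\,\|\,\gamma)\le\ln\mathbb E e^{\langle X,U\rangle},\qquad X=\sigma^{-2}\sum_im_i\,(U'E_iw')(E_iw)^T .
$$

The matrix $X$ is block diagonal and independent of $U$, with $\|X\|_F^2=\sigma^{-4}\sum_im_i^2$. Each block is singular. Multiplying by a reflection along a vector in its kernel shows that we may replace $\mathcal{SO}(p)$ by $\mathcal O(p)$.

By Lemma B.1 and $\mathbb E\sum_im_i^2\le m+m^2/k$, the first term of (12) is at most

$$\frac m{2\sigma^4p}+\frac{m^2}{2\sigma^4P}.$$

**3. Contribution of the Seed.** For each value of $M$, use (3) to couple the conditional law of $U$ with a Haar element $U'$. This coupling does not depend on $\mathbf i$. By Lemma 5.1,

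$$\mathbb E\|U-U'\|_F^2\le\frac{16}p\,I(U;M)\le\frac{16B}p.$$

Averaging over positions gives $\mathbb E_{\mathbf i}\|T_U-T_{U'}\|_F^2=\|U-U'\|_F^2/k$. Joint convexity of relative entropy and Lemma D.1 now yield

$$
I(M;Y\mid\mathbf i)\le\mathbb E\,\mathrm{KL}(\pi_{T_U}\|\pi_{T_{U'}})\le\frac{8mB}{\sigma^2Pd}\min\Big(1,\frac m{\sigma^2d}\Big).
$$

Substituting both contributions into (11), with $m=2n$, completes the proof. ∎

### D.2 Upper Bound

*Proof of Theorem 7.2.* Suppose $\mathsf R\le1/4$. Since $\sigma^4p\ge16$, Theorem 7.1 gives $n\ge3\sigma^4d/32$ and

$$\frac12\le\frac{8n}{\sigma^4P}+128\min\Big\{\frac B{\sigma^2Pd},\ \frac{nB}{\sigma^4Pd^2}\Big\}.$$

These imply both lower bounds. For the upper bounds, write $L=\ln k$. We construct learners of risk at most $1/4$ with:

- **(i)** $B=0$ and $n=O(\sigma^4PL^2)$.
- **(ii)** $B\le450Pr$ and $n=O(\sigma^4d^2L^2/r)$, for any integer $r$ with $C_1\sigma^2dL\le r\le d$.

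Here $C_1$ is a large absolute constant. The theorem follows by taking the better of (i) and (ii), with $r=\min\{d,\lfloor B/(450P)\rfloor\}$. For small $c$, the hypotheses imply $\sigma^2d\ge1$ and $d\ge L$.

**1. Algorithm Definition.** Filters $v_1,\dots,v_k$ define the classifier

$$x\mapsto\operatorname{sign}\big(\max_lv_l^Tx+\min_lv_l^Tx\big).$$

Its risk is at most four times its error probability. Below we build filters from $m$ samples and their true positions, with expected error at most $1/32$.

The learner tries all $k^m$ assignments of positions. It returns the candidate with the fewest errors on $O(mL)$ fresh samples, breaking ties uniformly. By Hoeffding's inequality, this adds at most $1/32$ to the expected error. The risk is then at most $1/4$.

For (i), let $v_l$ be the mean of the signed inputs assigned to position $l$, projected onto $\mathcal R_l$. Set $v_l=0$ if there are none.

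For (ii), let $\Lambda\in\mathbb R^{d\times r}$ have uniformly random orthonormal columns. Let $\Gamma_1,\dots,\Gamma_k$ be independent, where $\Gamma_l$ has $r$ independent standard Gaussian columns in $\mathcal R_l$. The seed is $(V_1,\dots,V_k)$, and the filters are defined by

$$V_l=E_l\Lambda+\frac{\Gamma_l}{30\sqrt p},\qquad u=\frac1m\sum_{j=1}^mV_{i_j}^Tz_j,\qquad v_l=V_lu .$$

**2. Equivariance and Asymmetry.** The group acts on each $V_l$ by left multiplication. For LCNs it also reindexes these matrices by their new patches. In both constructions, the family of candidates transforms equivariantly, and hence so does the selected classifier.

The first construction has no seed. In the second, the law of the noise terms alone is $G$-invariant. Lemma 5.1 and convexity give $B\le\frac12\cdot900p\cdot kr=450Pr$.

**3a. Analysis of (i).** Take $m=\lceil C_1\sigma^4PL\rceil$, which is at least $C_1kL$. By Chernoff's bound, every position occurs at least $m/(2k)$ times, with probability at least $0.99$. Then $v_l=\mu_l+\zeta_l$, where $\zeta_l$ is centered Gaussian in $\mathcal R_l$ with covariance at most $\tau^2I$ and $\tau^2=2k\sigma^2/m$.

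Consider a test input $z=\mu_i+\sigma\eta$. Gaussian tail bounds show that, with probability at least $0.99$ and for all $l$,

$$|v_l^Tz-\mathbf 1[l=i]|\le|\zeta_l^T\mu_i|+\sigma|v_l^T\eta|\le C_0\sqrt L\,(\tau+\sigma+\sigma\tau\sqrt p).$$

The absolute constant $C_0$ does not depend on $C_1$. We have $\tau\le\sigma\tau\sqrt p$, $\ \sigma^2\tau^2pL\le2/C_1$ and $\sigma^2L\le c$. The right side is therefore less than $1/2$ for large $C_1$ and small $c$, and the test input is classified correctly.

**3b. Analysis of (ii).** Let $\omega=\Lambda^Tw$ and $a=\|\omega\|$. Since $p\ge r\ge C_1L$, the following hold for all $i,l$ with probability at least $0.99$:

$$a^2\ge\frac r{2d},\qquad\|\Gamma_l\|\le3\sqrt p,\qquad\|\Gamma_l^T\mu_i\|\le2\sqrt r .$$

The first is Chebyshev's inequality, as $a^2$ has mean $r/d$ and variance at most $2r/d^2$. The others follow from Gaussian concentration and a union bound. On this event,

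$$\|V_l\|\le2,\qquad\|V_l^T\mu_i-\mathbf 1[l=i]\,\omega\|\le a/10 .$$

Given the seed and the positions, $u=\bar u+\zeta$. Here $\|\bar u-\omega\|\le a/10$, and $\zeta$ is centered Gaussian with covariance at most $4\sigma^2I_r/m$. For a test input $z=\mu_i+\sigma\eta$,

$$v_l^Tz=\bar u^TV_l^T\mu_i+\zeta^TV_l^T\mu_i+\sigma(V_lu)^T\eta .$$

The first term is within $0.21a^2$ of $a^2\mathbf 1[l=i]$. With probability at least $0.99$ and for all $l$, the other two have total magnitude at most

$$
C_0\sqrt L\Big(\sigma a+\sigma^2\sqrt{r/m}\Big)\le C_0a^2\left(\sqrt{\frac{2\sigma^2dL}r}+2\sqrt{\frac{\sigma^4d^2L}{rm}}\right).
$$

Take $m=\lceil C_1\sigma^4d^2L/r\rceil$. For large $C_1$, this bound is at most $0.1a^2$. The response of filter $i$ is then at least $0.69a^2$, and every other response has magnitude at most $0.31a^2$. The test input is classified correctly.

In both constructions the expected error is at most $0.02<1/32$, and the total sample size is $O(mL)$. This proves (i) and (ii). ∎
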